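# Ancient orbits and cutoff for the recursive distributional equations of the mean-field TSP and related problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For minimum weight matching, the traveling salesman problem (TSP) and the minimum weight $d$-factor problem with i.i.d. exponential edge-weights, the cavity method leads to an operator on distributions with integrable upper tail. Its iterates are known to converge, modulo shifts, to a unique fixed point. We ask which distributions can be iterated *backwards* forever. For every $d\ge1$ we show that, modulo shifts, they are the fixed point and exactly one further one-parameter family. This classifies the real-valued recursive tree processes on the Poisson weighted infinite tree, and we prove that the new ones are not endogenous. The same family governs the forward iteration. Together with the fixed point, and modulo shifts, it attracts all initial distributions uniformly in total variation, and it is the universal profile of a cutoff. We determine, up to a bounded additive error, the number of iterations needed to approach the fixed point modulo shifts from any initial distribution. For a Gaussian with standard deviation $L$ this number is $\mathrm{Li}(\log L)+(\frac52-d)\log\log\log L+O(1)$.

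*AMS subject classifications:* Primary 60E05; secondary 60C05, 68Q87.

*Keywords:* ancient orbit, belief propagation, cutoff, endogeny, global attractor, recursive distributional equation, traveling salesman problem.

## 1. Introduction

We study the operator behind the recursive distributional equation (RDE) of the minimum weight $d$-factor problem. Each of its orbits is known to converge, modulo shifts, to the same fixed point. One might therefore expect that the shifts of this fixed point are the only distributions with an infinite past. We show that there are others, we find all of them, and we use them to determine how long the iteration takes.

The problem asks for the lightest $d$-regular spanning subgraph of a complete, or complete bipartite, graph with i.i.d. exponential edge-weights. The case $d=1$ is minimum weight matching, and the case $d=2$ has the same asymptotic cost as the TSP [5]. The local limit of the graph is the Poisson weighted infinite tree (PWIT) [1]. Its root is $\phi$, each vertex $v$ has children $v1,v2,\dots$, and the weights $\xi^v_j$ of the edges to these children form a rate 1 Poisson process on $[0,\infty)$, independently over $v$. The cavity recursion, which is also the update rule of belief propagation (BP), is

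$$X_v=\min\nolimits^{(d)}_j\,(\xi^v_j-X_{vj}),\tag{1}$$

where $\min^{(d)}$ selects the $d$-th smallest term.

We identify a distribution with its complementary cdf, and write $\mathcal D$ for the set of distributions $F$ on $\mathbf R$ with $\int_0^\infty F<\infty$. If the $X_{vj}$ are i.i.d. with distribution $F\in\mathcal D$ and independent of the $\xi_j^v$, then $X_v$ has distribution

$$TF(x)=P(IF(x)),\qquad IF(x)=\int_{-x}^\infty F(t)\,dt,\qquad P(y)=e^{-y}\sum_{i=0}^{d-1}\frac{y^i}{i!}.\tag{2}$$

Note that $P(y)=\mathbb P(\Gamma>y)$, where $\Gamma$ is a sum of $d$ independent standard exponentials. The map $T$ is injective, and it sends $F(\cdot-\gamma)$ to $TF(\cdot+\gamma)$.

Aldous [1] identified the fixed point for $d=1$ as the logistic distribution, and Salez and Shah [10] found its domain of attraction. Parisi and Wästlund [8] proved existence and uniqueness for $d=2$. Khandwawala [6] treated every $d$: there is a unique fixed point $F_d$, and for each $F\in\mathcal D$ there is a $\gamma$ such that $T^{2k}F\to F_d(\cdot-\gamma)$ and $T^{2k+1}F\to F_d(\cdot+\gamma)$ pointwise. Salez [9] later proved existence and uniqueness for matching in higher pseudo-dimension. The convergence theorems of [6, 10] concern one initial distribution at a time. Uniform convergence is known for the truncated matching and TSP recursions, in which messages are confined to a bounded interval [8, 9, 12].

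Our question concerns the set

$$\mathcal A=\bigcap_{k\ge0}T^k\mathcal D .$$

Since $T$ is injective, $F\in\mathcal A$ if and only if there is a sequence $F=G_0,G_1,\dots$ in $\mathcal D$ with $G_n=TG_{n+1}$. The sequence is then unique, and we call it an *ancient orbit*.

Ancient orbits have a direct meaning on the PWIT. A *recursive tree process* (RTP) is a real-valued solution $(X_v)$ of (1) in which, for each $n$, the variables at depth $n$ are i.i.d. and independent of the weights above that depth [2, Section 2.3]. The marginals at successive depths form an ancient orbit; they lie in $\mathcal D$ because otherwise (1) would give $-\infty$. Conversely, by Kolmogorov's extension theorem, each ancient orbit defines an RTP, unique in law. The works cited above treat the invariant RTP and its alternating shifts, and we have not found the general question considered.

Write $\sigma(F)$ for the standard deviation of $F$. Let $\mathrm{Li}(s)=\int_2^s dr/\log r$, and put

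$$\tau(s)=\mathrm{Li}(s)+\Big(\frac52-d\Big)\log\log s\quad(s\ge2),\qquad \tau(s)=\tau(2)\quad(s<2).$$

**Theorem 1.** *For every $d\ge1$ there is a family $(\Phi_t)_{t\in\mathbf R}$ in $\mathcal D$ with $T\Phi_t=\Phi_{t+1}$ such that, with $\Phi_\infty=F_d$, the following hold.*

*(a) $\mathcal A=\{\Phi_t(\cdot-\gamma):\ t\in(-\infty,\infty],\ \gamma\in\mathbf R\}$.*

*(b) The distance between any two given quantiles of $\Phi_t$ is strictly decreasing in $t$, and $t\mapsto\sigma(\Phi_t)$ is a continuous decreasing bijection from $(-\infty,\infty]$ onto $[\sigma(F_d),\infty)$. Thus mean and standard deviation give a bijection from $\mathcal A$ onto the half-plane $\mathbf R\times[\sigma(F_d),\infty)$.*

*(c) As $t\to-\infty$, we have $\tau(\log\sigma(\Phi_t))=-t+o(1)$, and $\Phi_t$, standardized to mean 0 and variance 1, converges in total variation to the standardized distribution of $\log\Gamma$.*

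In particular, the messages at depth $n$ in any of the new RTPs have standard deviation $\exp((1+o(1))\,n\log n)$.

The set $\mathcal A$ also describes the forward iteration. Let $\rho(F,G)=\inf_\gamma d_{TV}(F,G(\cdot-\gamma))$. For $\varepsilon\in(0,1)$, let $k_\varepsilon(F)$ be the least $k\ge 0$ such that $\rho(T^iF,F_d)\le\varepsilon$ for all $i\ge k$. The relevant feature of the initial distribution is the number

$$a(F)=\sup_{x\in\mathbf R}\ \min\Big\{\int_x^\infty F(t)\,dt,\ -\log F(x)\Big\}.$$

**Theorem 2.** *Fix $d\ge1$.*

*(a) $\displaystyle\lim_{k\to\infty}\ \sup_{F\in\mathcal D}\ \inf_{G\in\mathcal A}d_{TV}(T^kF,G)=0$.*

*(b) For every $\varepsilon\in(0,1)$, $\displaystyle\sup_{F\in\mathcal D}\big|k_\varepsilon(F)-\tau(a(F))\big|<\infty$.*

*(c) Suppose that $F^j\in T^3\mathcal D$, that $\sigma(F^j)\to\infty$, and that $k_j$ are integers with $k_j-\tau(\log\sigma(F^j))\to t\in\mathbf R$. Then $\rho(T^{k_j}F^j,\Phi_t)\to0$.*

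Part (b) is a cutoff with a bounded window, since $\tau(a(F))$ does not depend on $\varepsilon$. Part (c) says that the passage through the window is the same for all widely spread initial distributions, once the clock is set after three preliminary iterations.

Here are three examples, obtained by comparing the two terms in $a(F)$.

- A Gaussian with standard deviation $L$ has $a=\log L+O(\log\log L)$. Hence $k_\varepsilon=\tau(\log L)+O(1)\sim\log L/\log\log L$.
- The uniform distribution on $[0,L]$ has $a=\frac12\log L+O(\log\log L)$, and needs asymptotically half as many iterations.
- The uniform distribution on $\{-L,L\}$ has $a\le\log2$, and needs a bounded number.

An RTP is *endogenous* if $X_\phi$ is almost surely a function of the edge-weights.

**Theorem 3.** *For every $d\ge1$ and $t,\gamma\in\mathbf R$, the RTP with root distribution $\Phi_t(\cdot-\gamma)$ is not endogenous. Hence every endogenous RTP has the form $X^*_v+(-1)^{|v|}\gamma$, where $X^*$ is the invariant RTP and $|v|$ is the depth of $v$.*

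For $d=1$ the invariant RTP is endogenous [3], so this is an exact list of the endogenous RTPs. We do not address endogeny of the invariant RTP for $d\ge2$. All our results concern the PWIT; we make no claim about BP on a finite graph when the number of iterations grows with the graph.

We prove Theorem 1 in the next section through a series of lemmas. We first remove the shifts by recording only the logarithm of the derivative of the quantile function. In this coordinate $T$ becomes an order-preserving map $S$ (Lemmas 1 and 2). One iteration reduces a large scale $L$ to about $L/\log L$, and a second-order expansion shows that $\tau$ counts the iterations with summable error (Lemmas 4 and 5). This gives every non-constant ancient orbit of $S$ a phase $t$. The main step is Lemma 6, which shows that the phase determines the orbit. At depth $n$, two orbits with the same phase are at distance $o(\log\log L_n)$, where $L_n$ is their scale, and the remaining $n$ iterations contract this distance by a factor of order $\log\log L_n$.

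Our coordinate plays the role of the shift transforms of [6, 10]. The function $\Lambda_w$ below extends to arbitrary orbits the curve that Parisi and Wästlund [8] attach to the fixed point. The order we use is the dispersive order [11], and its preservation resembles the steepness comparison of Kolmogorov, Petrovskii and Piskunov [7]. The phase is an analogue of the Fatou coordinate of a parabolic map. Theorem 3 uses the two-copy construction of [2, Theorem 11]. Cutoff for a different nonlinear recursion on distributions is proved in [4].

## 2. Proof of Theorem 1

Throughout, $d$ is fixed and implied constants depend only on $d$. Put $H=-\log P$ and $h=H'$. From

$$\frac1{h(y)}=\sum_{i=0}^{d-1}\frac{(d-1)!}{(d-1-i)!}\,y^{-i}$$

we see that $h$ is nondecreasing and that $1-(d-1)/y\le h(y)\le1$. In particular $H(y)\le y$. As $y\to\infty$, we have $h'(y)=O(y^{-2})$ and $H(y)=y-(d-1)\log y+O(1)$. For $s\ge0$ the ratio $P(u+s)/P(u)$ is nonincreasing in $u$, and

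$$e^{-s}\le \frac{P(u+s)}{P(u)}\le e^{-h(u)s}.\tag{3}$$

Let $\mathcal W$ be the set of nonincreasing left-continuous functions $w:(0,\infty)\to[0,\infty)$. We say that $F$ has *profile* $w\in\mathcal W$ if it is the distribution of $R(\Gamma)$, where $R(y)=c+\int_1^ye^{w(s)}ds$ for some constant $c$. Then $F(R(y))=P(y)$. So $F$ determines its profile, and the profile determines $F$ up to a shift. Since $R$ is concave, $F\in\mathcal D$.

For $w\in\mathcal W$, $u\ge0$ and $y>0$, define

$$\Lambda_w(u)=\int_u^\infty P(s)e^{w(s)}ds,\qquad u_w(y)=\min\{u\ge0:\Lambda_w(u)\le y\},\qquad Sw(y)=H(u_w(y)).$$

The function $\Lambda_w$ is continuous and strictly decreasing to 0, and only $\Lambda_w(0)$ can be infinite.

**Lemma 1.** *Let $F\in\mathcal D$, and let $Q:(0,\infty)\to\mathbf R$ be the inverse of $IF$. Then $TF$ is the distribution of $Q(\Gamma)$ and has profile $y\mapsto-\log F(-Q(y))$. If $F$ has profile $w$, then $TF$ has profile $Sw$. The map $S$ is injective.*

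*Proof.* The function $IF$ is convex, tends to 0 at $-\infty$ and to $\infty$ at $\infty$, and is strictly increasing where it is positive. Hence $Q$ is concave, with left derivative $1/F(-Q(y))\ge1$. Also $\mathbb P(Q(\Gamma)>x)=\mathbb P(\Gamma>IF(x))=TF(x)$.

Now let $F$ have profile $w$. Substituting $t=R(s)$ gives

$$\int_{R(u)}^\infty F(t)\,dt=\Lambda_w(u),\qquad u>0.\tag{4}$$

If $u=u_w(y)>0$, then $-Q(y)=R(u)$, so $F(-Q(y))=P(u)$. If $u_w(y)=0$, then $-Q(y)<R(u)$ for every $u>0$, so $F(-Q(y))=1=P(0)$. In both cases the profile of $TF$ at $y$ is $Sw(y)$. Finally, $S$ is injective because $T$ is injective and sends shifts to opposite shifts. ∎

Let $\mathcal W_1$ consist of the $w\in\mathcal W$ that are 1-Lipschitz as functions of $\log y$, with the topology of locally uniform convergence. For $w\in\mathcal W_1$, define the *size* and the *slope* by

$$\ell(w)=w(1),\qquad m_w(y)=-yw'(y)\in[0,1]\quad\text{a.e.}$$

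By the Arzelà–Ascoli theorem, the sets $\{w\in\mathcal W_1:\ell(w)\le K\}$ are compact. Let $\mathcal W_2$ consist of the $w\in\mathcal W_1$ with $w\cdot(1-m_w)\le d$ a.e. For $w\in\mathcal W_1$ and $u>0$, put

$$J_w(u)=\frac{\Lambda_w(u)}{P(u)e^{w(u)}}=\int_0^\infty\frac{P(u+s)}{P(u)}\,e^{w(u+s)-w(u)}\,ds .$$

Since $e^{-s/u}\le e^{w(u+s)-w(u)}\le1$, inequality (3) gives

$$\frac u{u+1}\le J_w(u)\le\frac1{h(u)},\qquad\text{so}\quad\log J_w(u)=O(1/u)\ \text{ for }u\ge1.\tag{5}$$

The next lemma collects the basic properties of $S$.

**Lemma 2.**

*(a) For $w\in\mathcal W$ we have $Sw\in\mathcal W_1$, $Sw(y)\ge\log^+(1/y)$, and $Sw(y)\to0$ as $y\to\infty$.*

*(b) Let $w,\tilde w\in\mathcal W$ and $\varepsilon,c\ge0$. If $w(y)\le\tilde w(y)+c$ for all $y>\varepsilon$, then*

$$Sw(y)\le\max\{\varepsilon,\ S\tilde w(ye^{-c})\}\qquad\text{for all }y>0.$$

*In particular, $S$ preserves order.*

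*(c) If $w\in\mathcal W_1$ and $u=u_w(y)>0$, then*

$$Sw(y)=w(u)-\log y+\log J_w(u),\qquad m_{Sw}(y)=h(u)J_w(u).\tag{6}$$

*Moreover, $S$ is continuous on $\mathcal W_1$, and $S\mathcal W_1\subset\mathcal W_2$.*

*Proof.* (a) The ratio $\Lambda_w(u)/P(u)=\int_0^\infty\frac{P(u+s)}{P(u)}e^{w(u+s)}ds$ is nonincreasing in $u$, and it is at least 1 by (3). The second fact gives $P(u_w(y))\le y$, which is the lower bound. Let $y<y'$, $u=u_w(y)$ and $u'=u_w(y')\le u$. If $u>0$, the first fact gives

$$\frac y{P(u)}=\frac{\Lambda_w(u)}{P(u)}\le\frac{\Lambda_w(u')}{P(u')}\le\frac{y'}{P(u')}.$$

Thus $0\le Sw(y)-Sw(y')\le\log(y'/y)$, which is also true when $u=0$. Finally, $u_w(y)\to0$ as $y\to\infty$.

(b) Let $v=\max\{\varepsilon,u_{\tilde w}(ye^{-c})\}$. Then $\Lambda_w(v)\le e^c\Lambda_{\tilde w}(v)\le y$, so $u_w(y)\le v$. Apply $H$ and use $H(\varepsilon)\le\varepsilon$.

(c) The first identity is the logarithm of $y=P(u)e^{w(u)}J_w(u)$. The second follows from $u_w'(y)=-1/(P(u)e^{w(u)})$. By (5),

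$$1-m_{Sw}(y)\le(1-h(u))+\frac1{u+1}\le\frac du,$$

while $Sw(y)\le u$. Where $u_w=0$ we have $Sw=0$. Hence $Sw\in\mathcal W_2$.

If $w^j\to w$ in $\mathcal W_1$, then $\Lambda_{w^j}\to\Lambda_w$ on $(0,\infty)$ by dominated convergence. Since $\Lambda_w$ is strictly decreasing, $u_{w^j}\to u_w$ pointwise. So $Sw^j\to Sw$ pointwise, and locally uniformly by (a). ∎

Thus $T^3F$ has a profile in $\mathcal W_2$ for every $F\in\mathcal D$.

The fixed point of $S$ is given by the curve of [8]. Let $V(y)=\int_y^\infty P$, and define the decreasing involution $u_*$ of $(0,\infty)$ by $V(u_*(y))+V(y)=d$. Put $w_*=H\circ u_*$. Then $Pe^{w_*}=-u_*'$, so $\Lambda_{w_*}=u_*$, and therefore $Sw_*=w_*$.

We first deal with profiles of bounded size.

**Lemma 3.** *For $w\in\mathcal W_1$ and $k\ge0$,*

$$\ell(S^kw)\le\ell(w)+w_*(1).\tag{7}$$

*For each $K>0$, $S^kw\to w_*$ as $k\to\infty$, uniformly over $w\in\mathcal W_1$ with $\ell(w)\le K$. In particular, $w_*$ is the only fixed point of $S$, and it is the profile of $F_d$.*

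*Proof.* If $\ell(w)\le K$, then $0\le w(y)\le K+\log^+(1/y)\le w_*(y)+K$. By Lemma 2(b), $S(w_*+K)(y)\le w_*(ye^{-K})\le w_*(y)+K$. Hence

$$S^k0\le S^kw\le S^k(w_*+K)\le w_*+K,$$

which proves (7). As $k\to\infty$, $S^k0$ increases to some $\underline w\le w_*$, and $S^k(w_*+K)$ decreases to some $\overline w\ge w_*$. Both limits are fixed points, by continuity of $S$. It remains to show that they are equal.

Since $\underline w(y)\ge\log^+(1/y)$, we have $\Lambda_{\underline w}(0)=\infty$. So $u_{\underline w}$, and with it $\underline w$, is positive everywhere. As $\underline w$ tends to 0 at infinity, it is not constant on any half-line. The upper bound in (5) is therefore strict, and $m_{\underline w}<1$ by (6).

Fix $\varepsilon>0$ and suppose that $c=\sup_{y\ge\varepsilon}(\overline w-\underline w)(y)>\varepsilon$. Both functions vanish at infinity, so the supremum is attained at some $y$. Lemma 2(b) gives

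$$\underline w(y)+c=\overline w(y)\le\max\{\varepsilon,\ \underline w(ye^{-c})\}<\underline w(y)+c,$$

a contradiction. Letting $\varepsilon\to0$ gives $\overline w=\underline w$. ∎

Next we expand $S$ at large size.

**Lemma 4.** *Let $w\in\mathcal W_1$, with $\ell=\ell(w)$ sufficiently large. Put $\ell'=\ell(Sw)$ and $\mathcal I=[\ell^{-2},\ell^2]$.*

*(a) $u_w(y)=\ell+O(\log\ell)$ on $\mathcal I$. In particular, $\ell'=\ell+O(\log\ell)$.*

*(b) If $w\in\mathcal W_2$, then $w(y)=\ell-\log y+O(\ell^{-1}\log\ell)$ on $\mathcal I$, and $\ell'=\ell-\log\ell+O(\ell^{-1}\log\ell)$.*

*(c) If $w\in\mathcal W_2$, then $m_{Sw}(y)=1-\ell^{-1}+O(\ell^{-2}\log\ell)$ on $\mathcal I$. The corresponding upper bound holds for almost every $y\ge\ell^{-2}$.*

*(d) If $w\in S\mathcal W_2$, then $\ell'=\ell-\log\ell-(d-3)\ell^{-1}\log\ell+O(\ell^{-1})$.*

*Proof.* (a) For $v\ge1$ we have $\ell-\log v\le w(v)\le\ell$. So (5) gives $\log\Lambda_w(v)=\ell-v+O(1+\log v)$. For a large constant $C$, it follows that $\Lambda_w(\ell-C\log\ell)>\ell^2$ and $\Lambda_w(\ell+C\log\ell)<\ell^{-2}$.

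(b) On $(0,\ell^2]$ we have $w\ge\ell-2\log\ell\ge\ell/2$, and so

$$m_w\ge\mu:=1-2d/\ell\qquad\text{a.e. on }(0,\ell^2].\tag{8}$$

Integration gives the first claim. With $u=u_w(1)$, equations (5) and (6) and part (a) give

$$\ell'=w(u)+O(\ell^{-1}),\qquad\log u=\log\ell+O(\ell^{-1}\log\ell).\tag{9}$$

The second claim follows.

(c) Let $y\ge\ell^{-2}$ and $u=u_w(y)$. We may assume $u>0$, since $Sw$ vanishes on the half-line where $u_w=0$. Then $u\le U:=u_w(\ell^{-2})=\ell+O(\log\ell)$. The function $g(s)=e^{w(u+s)-w(u)}$ is nonincreasing and at most 1. By (8), $g(s)\le(1+s/U)^{-\mu}$ for $s\le\ell$. Using (3), (6) and $h\le1$, we get

$$m_{Sw}(y)\le\int_0^\infty e^{-s}g\big(s/h(u)\big)\,ds\le\int_0^\infty e^{-s}(1+s/U)^{-\mu}ds+e^{-\ell}=1-\frac\mu U+O(\ell^{-2}).$$

This is the upper bound.

If $y\in\mathcal I$, then $u=\ell+O(\log\ell)$. We have $g(s)\ge e^{-s/u}$. Since $h'(r)=O(r^{-2})$, we also have $P(u+s)/P(u)\ge e^{-h(u)s-Cs^2/u^2}$. Therefore

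$$m_{Sw}(y)\ge\int_0^\infty h(u)e^{-h(u)s}\Big(1-\frac su-\frac{Cs^2}{u^2}\Big)ds=1-\frac1u+O(u^{-2}).$$

(d) Write $w=S\hat w$ with $\hat w\in\mathcal W_2$. By (7) the size of $\hat w$ is large, and by (a) it is $\ell+O(\log\ell)$. Part (c), applied to $\hat w$, shows that $m_w=1-\ell^{-1}+O(\ell^{-2}\log\ell)$ on $[1,2\ell]$. So (9) becomes

$$\ell'=\ell-(1-\ell^{-1})\log u+O(\ell^{-1}).$$

Also $H(u)=\ell'=\ell-\log\ell+o(1)$, which gives $u=\ell+(d-2)\log\ell+O(1)$. Substitute $\log u=\log\ell+(d-2)\ell^{-1}\log\ell+O(\ell^{-1})$. ∎

The function $\tau$ is chosen so that one iteration lowers $\tau(\ell(w))$ by 1, up to a summable error. Note that $\tau$ is continuous and bounded below, and that $\tau'(s)\sim1/\log s$.

**Lemma 5.** *There is a constant $K\ge2$ with the following property. Let $w\in\mathcal W_2$ and $k\ge0$, and suppose that $\ell(S^kw)\ge K$ or that $\tau(\ell(w))-k\ge K$. Then $\ell(S^kw)\ge2$ and*

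$$\big|\tau(\ell(S^kw))-\tau(\ell(w))+k\big|\le\frac K{\log\ell(S^kw)}.\tag{10}$$

*Proof.* We have

$$\tau'(\ell)=\frac1{\log\ell}\Big(1+\frac{5/2-d}\ell\Big),\qquad\tau''(\ell)=-\frac1{\ell\log^2\ell}+O\Big(\frac1{\ell^2\log\ell}\Big).$$

In the setting of Lemma 4(d), Taylor's formula gives

$$\tau(\ell)-\tau(\ell')=1+\frac{d-3}\ell+\frac{5/2-d}\ell+\frac1{2\ell}+O\Big(\frac1{\ell\log\ell}\Big)=1+O\Big(\frac1{\log\ell'}-\frac1{\log\ell}\Big).$$

The last step uses $1/\log\ell'-1/\log\ell\sim1/(\ell\log\ell)$. If we only know that $w\in\mathcal W_2$, then Lemma 4(b) gives $\tau(\ell)-\tau(\ell')=1+O(1/\ell)$. Choose $b_0\ge3$ such that these estimates, and $\ell'<\ell$, hold whenever $\ell\ge b_0$.

Write $\ell_i=\ell(S^iw)$ and $b_1=b_0+w_*(1)$. If $\ell_k\ge b_1$, then $\ell_i\ge b_0$ for all $i\le k$, by (7). The first step has error $O(1/\ell_0)$, and the errors of the later steps telescope. Thus the left side of (10) is at most $C/\log\ell_k$ whenever $\ell_k\ge b_1$.

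By Lemma 4(a), there is $b_2\ge b_1$ such that $\ell_i\ge b_2$ implies $\ell_{i+1}\ge b_1$. Take $K\ge\max\{b_1,C\}$ with $K>C+\max_{[0,b_2]}\tau$. Suppose that $\tau(\ell_0)-k\ge K$. Then $\ell_0>b_2$. If $i<k$ and $\ell_i\ge b_1$, then $\tau(\ell_i)\ge\tau(\ell_0)-i-C\ge K-C$, so $\ell_i>b_2$ and $\ell_{i+1}\ge b_1$. By induction $\ell_k\ge b_1$, and (10) holds again. ∎

An *ancient orbit of $S$* is a sequence $(w_n)_{n\ge0}$ in $\mathcal W$ with $w_n=Sw_{n+1}$. All its terms lie in $\mathcal W_2$. The next lemma is the main step.

**Lemma 6.** *Let $(w_n)$ be an ancient orbit of $S$, and put $\ell_n=\ell(w_n)$. Either $w_n=w_*$ for all $n$, or $\ell_n\to\infty$ and the* phase *$t=\lim_n(n-\tau(\ell_n))$ exists and is finite. In the second case,*

$$|n-\tau(\ell_n)-t|\le K/\log\ell_n\qquad\text{whenever }\ell_n\ge K.\tag{11}$$

*If $(w_n)$ and $(\tilde w_n)$ have phases $t\ge\tilde t$, then $w_0\le\tilde w_0$.*

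*Proof.* If $\ell_n$ is bounded along a subsequence, then $w_i=S^{n-i}w_n\to w_*$ along that subsequence, for each $i$, by Lemma 3. Otherwise $\ell_n\to\infty$. Applying (10) to $w_N$ with $k=N-n$ shows that $n-\tau(\ell_n)$ is a Cauchy sequence, and letting $N\to\infty$ gives (11).

Now take two orbits with phases $t\ge\tilde t$, and put $\tilde\ell_n=\ell(\tilde w_n)$. Since $\tau(\ell_n)-\tau(\tilde\ell_n)\to\tilde t-t\le0$, we have

$$\ell_n\sim\tilde\ell_n,\qquad(\ell_n-\tilde\ell_n)^+=o(\log\tilde\ell_n).$$

Fix $\varepsilon\in(0,1)$ and put

$$M_n=\max\Big\{\varepsilon,\ \sup_{y\ge\varepsilon}\big(w_n(y)-\tilde w_n(y)\big)\Big\}<\infty.$$

By Lemma 2(b),

$$w_n(y)\le\max\{\varepsilon,\ \tilde w_n(ye^{-M_{n+1}})\}.\tag{12}$$

Since $\tilde w_n\in\mathcal W_1$, this gives $M_n\le M_{n+1}$. We will show that $M_n=\varepsilon$ for large $n$. Then $M_0=\varepsilon$, and letting $\varepsilon\to0$ completes the proof.

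We first show that

$$M_n=o(\log\tilde\ell_n).\tag{13}$$

Let $n$ be large. Write $w=w_{n+1}$, $\tilde w=\tilde w_{n+1}$, $A=2\tilde\ell_{n+1}$ and $c=(\ell_{n+1}-\tilde\ell_{n+1})^++2$. By Lemma 4(b), $w\le\tilde w+c-1$ on $[\varepsilon,A]$. By (5),

$$\frac{\Lambda_w(A)}{\Lambda_{\tilde w}(A)}=e^{w(A)-\tilde w(A)}\,\frac{J_w(A)}{J_{\tilde w}(A)}\le e^c.$$

Together these give $\Lambda_w\le e^c\Lambda_{\tilde w}$ on $[\varepsilon,A]$.

Let $y\ge\varepsilon$. Then $ye^{-c}\ge\tilde\ell_{n+1}^{-2}$, so $v=\max\{\varepsilon,u_{\tilde w}(ye^{-c})\}$ lies in $[\varepsilon,A]$ by Lemma 4(a). Hence $\Lambda_w(v)\le y$, and

$$w_n(y)\le H(v)\le\max\{\varepsilon,\ \tilde w_n(y)+c\}.$$

Thus $M_n\le c$, which proves (13).

By (13), $\varepsilon e^{-M_{n+1}}\ge\tilde\ell_{n+1}^{-2}$ for large $n$. So for $y\ge\varepsilon$ we can apply the slope bound of Lemma 4(c) in (12), and obtain

$$M_n\le\max\{\varepsilon,\ q_nM_{n+1}\},\qquad q_n=1-\frac1{\tilde\ell_{n+1}}+C\,\frac{\log\tilde\ell_{n+1}}{\tilde\ell_{n+1}^{\,2}}<1.$$

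On the other hand, Lemma 4(b) gives

$$\frac{\log\tilde\ell_n}{\log\tilde\ell_{n+1}}=1-\frac1{\tilde\ell_{n+1}}+O\Big(\frac{\log\tilde\ell_{n+1}}{\tilde\ell_{n+1}^{\,2}}\Big).$$

The error terms are summable, because $\tau(\tilde\ell_n)\sim n$ forces $\tilde\ell_n\ge n$ for large $n$. Hence $\prod_{i=n}^{N-1}q_i=O(\log\tilde\ell_n/\log\tilde\ell_N)$ for large $n$ and all $N>n$. Iterating the bound on $M_n$ gives

$$M_n\le\max\Big\{\varepsilon,\ C'\log\tilde\ell_n\cdot\frac{M_N}{\log\tilde\ell_N}\Big\}.$$

Let $N\to\infty$ and use (13) to get $M_n=\varepsilon$. ∎

By Lemma 6 and the injectivity of $S$, there is at most one ancient orbit with a given phase $t$. We denote its initial term by $\varphi_t$, and put $\varphi_\infty=w_*$. The next lemma shows that every phase occurs, and identifies all limits of the forward iteration.

**Lemma 7.** *For every $t\in\mathbf R$ there is an ancient orbit of phase $t$. Let $w^j\in\mathcal W_2$, let $k_j\ge0$ be integers, and suppose that $t_j=k_j-\tau(\ell(w^j))\to t\in[-\infty,\infty]$.*

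*(a) If $t=-\infty$, then $\ell(S^{k_j}w^j)\to\infty$.*

*(b) If $t>-\infty$ and $k_j\to\infty$, then $S^{k_j}w^j\to\varphi_t$.*

*Proof.* Part (a) is immediate from Lemma 5.

Let $t=\infty$, and let $i_j$ be the first $i$ with $\ell(S^iw^j)<K$. By (10), $i_j\le\tau(\ell(w^j))+O(1)$. So $k_j-i_j\to\infty$, and Lemma 3 gives $S^{k_j}w^j\to w_*$.

Let $t$ be finite. For each fixed $n>\max\{0,t+K\}$ and all large $j$, Lemma 5 shows that $w^j_n:=S^{k_j-n}w^j$ has size at least 2 and satisfies

$$\big|\tau(\ell(w_n^j))-n+t_j\big|\le K/\log\ell(w^j_n).$$

In particular $\ell(w_n^j)$ is bounded in $j$. By compactness and a diagonal argument, every subsequence has a further subsequence along which $w^j_n$ converges to some $w_n$ for all these $n$. By continuity of $S$, it then converges for all $n\ge0$, and $w_n=Sw_{n+1}$. The displayed bound passes to the limit. It shows that $\ell(w_n)\to\infty$ and that $(w_n)$ has phase $t$. Since this orbit is unique, the whole sequence $w_0^j$ converges to $\varphi_t$.

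For existence, apply this argument with $k_j=j$ and $w^j(y)=\log^+(L_j/y)$, where $\tau(\log L_j)=j-t$ for large $j$. These functions lie in $\mathcal W_2$. ∎

The last lemma translates statements about profiles into statements about distributions. For $w\in\mathcal W_1$ put $Y_w=\int_1^\Gamma e^{w(s)}ds$.

**Lemma 8.** *For $w\in\mathcal W_1$, the logarithm of the standard deviation of $Y_w$ is $\ell(w)+O(1)$. If $w^j\to w$ in $\mathcal W_1$, then $Y_{w^j}\to Y_w$ in $L^2$ and in total variation. If $w^j\in\mathcal W_2$ and $\ell(w^j)\to\infty$, then $e^{-\ell(w^j)}Y_{w^j}\to\log\Gamma$ in both senses.*

*Proof.* We have

$$\min\{1,1/y\}\le e^{w(y)-\ell(w)}\le\max\{1,1/y\}.$$

The variance of $Y_w$ is $\frac12\mathbb E\big(\int_{\Gamma'}^\Gamma e^w\big)^2$, where $\Gamma'$ is an independent copy of $\Gamma$. This gives the first claim. The same bound shows that $e^{-\ell(w)}|Y_w|\le|\Gamma-1|+|\log\Gamma|$, which is square integrable.

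In both convergence statements, the variables are increasing $C^1$ functions of $\Gamma$ that converge locally uniformly together with their derivatives, and the limiting derivative is positive. In the second statement this follows from Lemma 4(b). Dominated convergence gives convergence in $L^2$. The densities converge on the range of the limiting function, so Scheffé's lemma gives convergence in total variation. ∎

We can now assemble the proof.

*Proof of Theorem 1.* Deleting the first term of an ancient orbit lowers its phase by 1. So the orbit of phase $t$ is $(\varphi_{t-n})_{n\ge0}$, and $S\varphi_t=\varphi_{t+1}$.

For $t\in[0,1)$, choose any $\Phi_t$ with profile $\varphi_t$, and put $\Phi_{t+k}=T^k\Phi_t$ for $k\ge1$. For $n\ge1$, the map $T$ sends the distributions with profile $\varphi_{t-n}$ bijectively onto those with profile $\varphi_{t-n+1}$. So we can define $\Phi_{t-n}$ recursively by $T\Phi_{t-n}=\Phi_{t-n+1}$. Then $\Phi_t$ has profile $\varphi_t$ for every $t$.

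(a) Every shift of every $\Phi_t$ lies in $\mathcal A$. Conversely, by Lemma 1, the profiles along an ancient orbit of $T$ form an ancient orbit of $S$. By Lemma 6, its initial term is $\varphi_t$ for some $t\in(-\infty,\infty]$.

(b) Let $t_j\in\mathbf R$ tend to $t\in[-\infty,\infty]$. By the definition of the phase, we can choose $k_j\ge j$ so large that $w^j=\varphi_{t_j-k_j}$ satisfies $|k_j-\tau(\ell(w^j))-t_j|\le1/j$. Since $S^{k_j}w^j=\varphi_{t_j}$, Lemma 7 shows that $t\mapsto\varphi_t$ is continuous on $(-\infty,\infty]$, and that $\ell(\varphi_t)\to\infty$ as $t\to-\infty$.

Let $s<t<\infty$. By Lemma 6, $\varphi_t\le\varphi_s$. Suppose that equality holds at some point $y$. Then $u_{\varphi_{t-1}}(y)$ and $u_{\varphi_{s-1}}(y)$ have a common value $u$, which is positive because each $\varphi_r$ is at least $\log^+(1/\cdot)$. Hence

$$\int_u^\infty P\,\big(e^{\varphi_{s-1}}-e^{\varphi_{t-1}}\big)=0,$$

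and so $\varphi_{s-1}=\varphi_{t-1}$ on $[u,\infty)$. Repeating the argument at points of this half-line that tend to infinity gives $\varphi_{s-2}=\varphi_{t-2}$ everywhere. By injectivity of $S$, the orbits of phases $s-2$ and $t-2$ then coincide, which is impossible.

Thus $\varphi_t<\varphi_s$ everywhere. By monotonicity and continuity, this extends to $t=\infty$. The distance between two quantiles of $\Phi_t$ has the form $\int_y^{y'}e^{\varphi_t}$, so it is strictly decreasing in $t$. The same is true of $\sigma(\Phi_t)$, by the variance formula in the proof of Lemma 8. By that lemma, $\sigma(\Phi_t)$ is continuous and tends to infinity as $t\to-\infty$.

(c) By (11) with $n=0$, we have $\tau(\ell(\varphi_t))=-t+o(1)$ as $t\to-\infty$. Since $\log\sigma(\Phi_t)=\ell(\varphi_t)+O(1)$ and $\tau'\to0$, the first claim follows. The second is the last statement of Lemma 8. ∎

## 3. Proof of Theorem 2

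We first express the size of the third iterate in terms of the initial distribution.

**Lemma 9.** *Let $F\in\mathcal D$, and let $w$ be the profile of $T^3F$. Then $\tau(\ell(w))=\tau(a(F))+O(1)$, uniformly in $F$.*

*Proof.* Let $\hat w$ be the profile of $TF$, and write $a=a(F)$. The substitution $x=-Q(y)$ and Lemma 1 give

$$a=\sup_{y>0}\min\{y,\hat w(y)\}<\infty.$$

Since $\hat w$ is nonincreasing, $\hat w\ge a$ on $(0,a)$ and $\hat w\le a$ on $(a,\infty)$.

For $v\ge\max\{a,1\}$, inequality (3) gives $\Lambda_{\hat w}(v)\le e^aP(v)/h(1)$. Hence $u_{\hat w}(1)\le a+O(\log(a+2))$. If $a\ge2$, then $\Lambda_{\hat w}(a-1)\ge e^aP(a)\ge1$, so $u_{\hat w}(1)\ge a-1$. Therefore

$$\ell(S\hat w)=a+O(\log(a+2)).$$

The same estimate holds for $\ell(w)=\ell(S^2\hat w)$, by Lemma 4(a) when $a$ is large and by (7) otherwise. The claim follows because $\tau'(s)\sim1/\log s$. ∎

*Proof of Theorem 2.* (a) Take any $k_j\to\infty$ and $F^j\in\mathcal D$, and let $w^j\in\mathcal W_2$ be the profile of $T^3F^j$. It suffices to find a subsequence along which the distance from $T^{k_j}F^j$ to $\mathcal A$ tends to 0. Pass to a subsequence on which $k_j-3-\tau(\ell(w^j))\to t\in[-\infty,\infty]$.

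If $t>-\infty$, then $\rho(T^{k_j}F^j,\Phi_t)\to0$ by Lemmas 7 and 8. If $t=-\infty$, the size $\ell_j$ of the profile of $T^{k_j}F^j$ tends to infinity. By the intermediate value theorem, for large $j$ there is $s_j$ with $\ell(\varphi_{s_j})=\ell_j$. After suitable shifts and division by $e^{\ell_j}$, both $T^{k_j}F^j$ and $\Phi_{s_j}$ converge in total variation to the distribution of $\log\Gamma$. Hence $\rho(T^{k_j}F^j,\Phi_{s_j})\to0$.

(b) Suppose that $k_\varepsilon(F)-\tau(a(F))$ is not bounded above. Then there are $F^j$ and $k_j$ with

$$k_j-\tau(a(F^j))\to\infty,\qquad\rho(T^{k_j}F^j,F_d)>\varepsilon.$$

As $\tau$ is bounded below, $k_j\to\infty$. Lemmas 9, 7(b) and 8 give $\rho(T^{k_j}F^j,F_d)\to0$, a contradiction.

Suppose next that $k_\varepsilon(F^j)-\tau(a(F^j))\to-\infty$, and put $k_j=k_\varepsilon(F^j)+3$. By Lemmas 9 and 7(a), the size of the profile of $T^{k_j}F^j$ tends to infinity. By Lemma 8, the largest mass that $T^{k_j}F^j$ gives to an interval of any fixed length then tends to 0. So $\rho(T^{k_j}F^j,F_d)\to1$, contrary to the definition of $k_\varepsilon$.

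(c) The profile $w^j$ of $F^j$ lies in $\mathcal W_2$. By Lemma 8, $\ell(w^j)\to\infty$ and $\tau(\ell(w^j))-\tau(\log\sigma(F^j))\to0$. Also $k_j\to\infty$. Apply Lemmas 7(b) and 8. ∎

*Remark.* The delay also affects the decisions of BP on the PWIT. After $k\ge2$ iterations from i.i.d. messages with distribution $F$, the root selects the $d$ edges with the smallest values of $\xi^\phi_j-X_j$. Let $X$ and $X'$ be independent with distributions $T^kF$ and $T^{k+1}F$, and let $w$ be the profile of $T^{k+1}F$. By the Mecke formula and Lemma 1, the expected number of selected edges of weight at most $B$ is

$$\int_0^B\mathbb P(\xi-X<X')\,d\xi\le B\,\mathbb P(X>-X')=B\,\mathbb Ee^{-w(\Gamma)}\le B(1+d)e^{-\ell(w)}.$$

By Lemmas 9 and 7(a), this tends to 0 as $k-\tau(a(F))\to-\infty$. So, well before the cutoff, BP is unlikely to select any edge of bounded weight.

## 4. Proof of Theorem 3

Let $(X_v)$ be the RTP with root distribution $\Phi_t(\cdot-\gamma)$, where $t$ is finite. Its marginal $G_n$ at depth $n$ has profile $w_n=\varphi_{t-n}$, and $\ell_n=\ell(w_n)\to\infty$. Let $R_n$ be the inverse of $IG_{n+1}$. It maps $(0,\infty)$ onto $\mathbf R$, and $G_n(R_n(y))=P(y)$.

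For $N\ge1$, place fresh i.i.d. values with distribution $G_N$ at depth $N$, and run (1) with the original weights. This gives values $X^N_v$ for $|v|\le N$. For $|v|=n\le N$, put

$$B^N_n(x)=\mathbb P(X_v>x,\ X_v^N>x)\le G_n(x).$$

Let $n<N$ and $x=R_n(y)$. The numbers of children $j$ with $\xi^v_j-X_{vj}\le x$ and with $\xi^v_j-X^N_{vj}\le x$ can be written as $Z+Z_1$ and $Z+Z_2$. Here $Z,Z_1,Z_2$ are independent Poisson variables with means $c$, $y-c$, $y-c$, where

$$c=\int_{-x}^\infty B^N_{n+1}(s)\,ds .$$

Since $B_n^N(x)=\mathbb P(Z+Z_1<d,\ Z+Z_2<d)$, inequality (3) gives

$$B_n^N(x)\le P(y-c)^2\le e^{2c}G_n(x)^2.\tag{14}$$

Considering the event $\{Z=Z_1=0,\ Z_2\ge d\}$ gives

$$G_n(x)-B_n^N(x)\ge e^{-y}\big(1-P(y-c)\big).\tag{15}$$

The next lemma shows that the two copies remain far from equal as long as the scale is large.

**Lemma 10.** *There is an $n_0$ such that $B_n^N(x)\le2G_n(x)^2$ whenever $n_0\le n\le N$ and $x\le R_n(2\ell_n)$.*

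*Proof.* We use downward induction on $n$, starting from $B^N_N=G_N^2$. Suppose that the bound holds at depth $n+1$, and let $x=R_n(y)$ with $y\le2\ell_n$. To estimate $c$, use the inductive bound up to $R_{n+1}(2\ell_{n+1})$, and use $B_{n+1}^N\le G_{n+1}$ beyond that point. By (4),

$$c\le2\,G_{n+1}(-x)\,y+\Lambda_{w_{n+1}}(2\ell_{n+1}).$$

By Lemma 1, $G_{n+1}(-x)=e^{-w_n(y)}\le2\ell_ne^{-\ell_n}$. Hence

$$c\le8\ell_n^2e^{-\ell_n}+e^{\ell_{n+1}}V(2\ell_{n+1}).$$

The right side does not depend on $N$, and it tends to 0 as $n\to\infty$. Choose $n_0$ so that it is at most $\frac12\log2$ for $n\ge n_0$, and apply (14). ∎

*Proof of Theorem 3.* Suppose that the RTP is endogenous. Let $\mathcal G_N$ be generated by the weights above depth $N$. Given $\mathcal G_N$, the variables $X_\phi$ and $X^N_\phi$ are independent and identically distributed. By martingale convergence, for every $x$,

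$$B_0^N(x)=\mathbb E\big[\mathbb P(X_\phi>x\mid\mathcal G_N)^2\big]\longrightarrow G_0(x)\qquad(N\to\infty).$$

If $B_n^N\to G_n$ pointwise, then (15) forces

$$y-c=\int_{-x}^\infty(G_{n+1}-B^N_{n+1})\longrightarrow0$$

for every $x$. The functions $B^N_{n+1}$ are monotone and $G_{n+1}$ is continuous, so $B^N_{n+1}\to G_{n+1}$ pointwise. By induction, $B_n^N\to G_n$ for every $n$.

Choose $n\ge n_0$ with $P(2\ell_n)<\frac12$, and take $x=R_n(2\ell_n)$. Lemma 10 gives $G_n(x)\le2G_n(x)^2$, although $0<G_n(x)<\frac12$. This contradiction proves the first statement.

By Theorem 1(a), the root distribution of an endogenous RTP is therefore $F_d(\cdot-\gamma)$ for some $\gamma$. Since $T$ is injective, its marginal at depth $n$ is $F_d(\cdot-(-1)^n\gamma)$. Hence $X_v-(-1)^{|v|}\gamma$ is the invariant RTP. ∎
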